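\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cost}{cost}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\br}{\bm{r}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bl}{\bm{\lambda}}

\title{Minimum-norm Residual Networks Overfit Benignly,\\ without Multiple Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

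\begin{document}
\maketitle

\begin{abstract}
We analyze the residual network of minimum weighted path norm that interpolates $n$ labels corrupted by Gaussian noise, with no upper limit on depth or width. On the $d$-dimensional hypercube, its truncated excess risk tends to zero at every sample size between $\ln^4d$ and $\exp(d^{o(1)})$, whenever the clean labels can be fitted with norm $o(\sqrt{n/\ln d})$. This covers Barron and flow-induced targets. Unlike for kernel interpolation, no critical sample sizes have to be excluded. For $n\ge d$, the result also holds for dependent input coordinates under second-moment and separation conditions. We also find the exact asymptotics of the minimum norm, which has a transition at $n=d^{24/25}$.
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ noisy samples
\[
y_i=f^*(\bx_i)+\tau\xi_i,\qquad i=1,\dots,n.
\]
The inputs $\bx_i\in[-1,1]^d$ are i.i.d., and the $\xi_i$ are independent standard Gaussians, independent of the inputs. The noise level $\tau>0$ is fixed, and $|f^*|\le1$. Given a model $f(\cdot;\theta)$ and a norm $\|\theta\|_\cC$, we study the estimator
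\begin{equation}\label{eq:est}
\hat\theta_n\in\argmin\big\{\|\theta\|_\cC:\ f(\bx_i;\theta)=y_i,\ i=1,\dots,n\big\}.
\end{equation}
It reproduces the noise exactly, and the question is whether it can nevertheless recover $f^*$. If so, its overfitting is called benign. We measure the error by the truncated risk
\[
R(\theta):=\EE_{\bx}\min\{(f(\bx;\theta)-f^*(\bx))^2,1\}.
\]
A truncated loss is also used for regularized residual networks in \cite{EMWang}. If the output is clipped to $[-1,1]$, its excess mean squared error is at most $4R(\theta)$. All limits are taken as $d\to\infty$, with
\begin{equation}\label{eq:range}
n\ge\ln^4d,\qquad \ln\ln n=o(\ln d).
\end{equation}

\paragraph*{Residual networks.}
We use the model and the norm of \cite{EMW,EMWang}. With $\sigma(t)=\max(t,0)$ and $\tilde\bx=(\bx^T,1)^T$, an $(L,D,m)$ network is
\[
\bz_0=V\tilde\bx,\qquad \bz_{l+1}=\bz_l+\tfrac1LU_l\sigma(W_l\bz_l),\qquad f(\bx;\theta)=\bm\alpha^T\bz_L.
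\]
Here $U_l\in\RR^{D\times m}$ and $W_l\in\RR^{m\times D}$. The fixed matrix $V$ places $\tilde\bx$ in the first $d+1$ of the $D$ coordinates, which we call channels. The weighted path norm is
\begin{equation}\label{eq:norm}
\|\theta\|_\cC=|\bm\alpha|^T\bm\nu_L,\qquad \bm\nu_0=V\bm1,\qquad \bm\nu_{l+1}=\big(I+\tfrac3L|U_l||W_l|\big)\bm\nu_l.
\end{equation}

We treat two models for the inputs. Each has a variance parameter $v$ and a set $J\subset[d]$ with $|J|=d^{1-o(1)}$. The basic case is $J=[d]$. The coordinates outside $J$ may depend on each other and on $\bx_J$ in any way.

\paragraph*{The hypercube model.}
The vector $\bx_J$ is uniform on $\{-1,1\}^J$, and $v=1$.

\paragraph*{The weakly correlated model.}
Here $n\ge d$, and there are constants $v,c_0>0$ such that
\begin{itemize}
\item $\EE x_k^2\le v$ for every $k$, with equality for $k\in J$;
\item $\EE(\bx_J\cdot\bx_J')^2\le d^{1+o(1)}$ for two independent inputs $\bx,\bx'$;
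\item with probability $1-o(1)$, $\|\bx_{i,J}\|^2\ge(v-o(1))|J|$ and $\|\bx_{i,J}-\bx_{j,J}\|^2\ge c_0|J|$ for all $i\ne j$.
\end{itemize}
This includes i.i.d.\ coordinates with any fixed centered nondegenerate law on $[-1,1]$. Independence is not required. For example, the model includes the uniform distribution on a binary code with pairwise independent unbiased coordinates, constant relative distance and $\gg n^2$ words.

\paragraph*{The target function.}
We assume that, with probability $1-o(1)$,
\begin{equation}\label{eq:target}
\text{some $(L_0,D_0,m_0)$ network of norm at most $Q$ fits the clean labels $f^*(\bx_i)$.}
\end{equation}
For a Barron function this holds with $Q=3\|f^*\|_{\mathcal B}$ and size $(n+1,d+2,1)$, by Carath\'eodory's theorem and \cite[Lemma 4.7]{EMW}. For the flow-induced targets \cite{EMWspaces} treated in \cite[Theorem 4.5]{EMW}, the proof of that theorem gives $Q=12\|f^*\|_{\mathcal D_1}$ once $L_0$ is large enough.

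\medskip
E, Ma and Wu \cite{EMW} showed that for $\tau=0$ the estimator \eqref{eq:est} converges at the Monte Carlo rate $\sqrt{\ln d/n}$. They asked what noise does to minimum-norm networks in high dimension. Their argument cannot decide this: fitting noise takes a norm of order at least $\sqrt{n/\ln d}$, and at that norm the Rademacher bound is vacuous.

Much more is now known for linear models, starting with \cite{BLLT}. Interpolation with an inner-product kernel is insensitive to noise when $d^j\ll n\ll d^{j+1}$, but it then learns only polynomials of degree $j$. Its risk can peak at each $n\asymp d^j$, a phenomenon called multiple descent \cite{LRZ,GMMM,Mis}. Minimum $\ell_1$-norm interpolation can be consistent for Gaussian features \cite{KZSS,WDY}. The non-Gaussian theory in \cite{BS} covers $\ell_p$ norms with $p>1$. That paper also shows that $\ell_1$ interpolation can fail for sign-valued features when $d$ is exponential in $n$. For two-layer classifiers, benign overfitting has been proved with $d\gg n$ and simple signals \cite{FCB,CCBG,KYS}. In one dimension, minimum-norm two-layer regression is not consistent \cite{JVS}. For deep quantized networks, \cite{Harel} proves the weaker property of tempered overfitting.

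We answer the question of \cite{EMW} for their residual network estimator.
\begin{itemize}
\item In the hypercube model, $R(\hat\theta_n)\to0$ whenever $Q\sqrt{\ln d/n}\to0$. This is the condition under which the Rademacher bound for networks of norm $Q$ tends to zero. The result holds throughout \eqref{eq:range}, including $n\ll d$, $n\asymp d^j$ and superpolynomial $n$.
\item The same conclusion holds in the weakly correlated model.
\item In both models we determine $\|\hat\theta_n\|_\cC$ up to a factor $1+o(1)$.
\end{itemize}

Depth enters as follows. If $\bw$ is spread over many coordinates, then $\bw\cdot\bx$ is usually much smaller than $\|\bw\|_1$. The neuron $\sigma(\delta g(\bx)+\bw\cdot\bx)$ is therefore switched on and off by the gate $g$, even for tiny $\delta$. Earlier layers can compute a hash function $g$ at negligible cost in norm. Such gates act like fresh random signs on the data at every sample size, and they make the contraction inequality asymptotically sharp.

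The plan of matching a sharp complexity bound with a sharp norm bound comes from \cite{KZSS}. That work uses Gordon's theorem, which needs Gaussian features. We replace it by an elementary inequality for Poisson samples, applied to an offset complexity in the sense of \cite{LRS}. Differences of ReLUs are used as gated linear units in \cite{BELM}, and pseudorandomness is used for memorization in \cite{Harel}. Splitting a dual vector into flat and spiky parts is a standard device, used for example in \cite{BS}.

We need the following classical facts. Unless another source is given, see \cite{LT,BLM,Janson}.

\begin{theorem}\label{thm:facts}
Let $\bxi$ be a standard Gaussian vector with law $\gamma$, and let $\bm\zeta$ be a vector of independent fair signs.
\begin{enumerate}
\item[(i)] An $A$-Lipschitz function of $\bxi$ is sub-Gaussian about its mean with parameter $A$. Hence the expected maximum of $K$ such functions exceeds the largest of their means by at most $A\sqrt{2\ln K}$.
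\item[(ii)] If $\phi$ is $1$-Lipschitz, then $\EE\sup_{\bm t\in T}\sum\xi_i\phi(t_i)\le\EE\sup_{\bm t\in T}\sum\xi_it_i$. Multiplying the $\xi_i$ by numbers in $[0,1]$ does not increase the expectation of a norm of $\bxi$.
\item[(iii)] {\rm(Royen \cite{Royen})} For symmetric convex sets, $\gamma(\cK\cap\cK')\ge\gamma(\cK)\gamma(\cK')$.
\item[(iv)] {\rm(Talagrand \cite{Tal})} The vector $\bxi$ can be coupled with $\bl\sim\gamma(\cdot\,|\,\cK)$ so that $\EE\|\bxi-\bl\|^2\le2\ln(1/\gamma(\cK))$.
\item[(v)] If $F$ is convex and $A$-Lipschitz, then $\PP(|F(\bm\zeta)-\EE F(\bm\zeta)|>u)\le Ce^{-cu^2/A^2}$.
\item[(vi)] For a unit vector $\bl$, $\PP(\bl\cdot\bm\zeta\ge t)\le e^{-t^2/2}$. If $t\to\infty$ and $t\|\bl\|_\infty\to0$, this probability equals $e^{-(1+o(1))t^2/2}$.
\item[(vii)] If $\psi$ has coefficients $\hat\psi_j$ in the orthonormal Hermite basis and $0<r<1$, then $\sum_j\hat\psi_j^2r^j\le\|\psi\|^2_{L^{1+r}(\gamma)}$.
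\end{enumerate}
\end{theorem}

\paragraph*{Notation.}
The Euclidean norm is $\|\cdot\|$. For matrices and tensors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The vector $X_k=(x_{ik})_i$ lists the $k$-th coordinates of the inputs. The constants $c,C$ and those implied by $\lesssim$ do not depend on $n$ or $d$. By \eqref{eq:range}, every fixed power of $\ln n$ is $d^{o(1)}$.

\section{The residual network model}

Define
\begin{equation}\label{eq:Bn}
\vartheta=\Big(1-\frac{\ln n}{\ln d}\Big)_+^{1/2},\qquad
\Gamma=\max\Big\{\vartheta,\frac{1+\vartheta}6\Big\},\qquad
B_n=\frac1\Gamma\sqrt{\frac n{2v\ln d}}.
\end{equation}
The two expressions in $\Gamma$ cross at $n=d^{24/25}$. The first is attained by fitting the noise through the skip connections, and the second by gated neurons. For all $n\ge d$ we have $\Gamma=1/6$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}, either of the two input models, and \eqref{eq:target} with $Q=o(\sqrt{n/\ln d})$. Let
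\begin{equation}\label{eq:size}
L\ge L_0+2n^3,\qquad D\ge D_0+d+3n+4,\qquad m\ge m_0.
\end{equation}
Then interpolation is possible with probability $1-o(1)$, and in probability
\[
R(\hat\theta_n)\to0,\qquad \frac{\|\hat\theta_n\|_\cC}{\tau B_n}\to1.
\]
Both limits hold uniformly over all interpolating networks whose norm is within a given factor $1+o(1)$ of the infimum in \eqref{eq:est}.
\end{theorem}

We first pass from parameters to functions. Let $\cU_0=\{\bw\cdot\tilde\bx:\|\bw\|_1\le1\}$, and let $\cU_{j+1}$ be the symmetric convex hull of $\cU_0\cup\frac13\sigma(\cU_j)$. Put $\cU=\bigcup_j\cU_j$. Every function in $\cU$ is bounded by $1$ on the cube.

Call a network \emph{read-only} if it never changes its first $d+1$ channels. A \emph{block} is a read-only $(n^2,d+4,1)$ network of norm at most $1$. For $\br,\bl\in\RR^n$, let
\[
\cost(\br)=\inf\Big\{\sum_j|a_j|:\ r_i=\sum_ja_jf_j(\bx_i)\text{ for all }i,\ f_j\text{ blocks}\Big\},\qquad
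\cost^*(\bl)=\sup_{\text{blocks }f}\sum_i\lambda_if(\bx_i).
\]
When the blocks span $\RR^n$, these are dual norms. Theorems \ref{thm:cube} and \ref{thm:weak} below show that in both input models
\begin{equation}\label{eq:cost}
\cost(\bxi)\le(1+o(1))B_n\quad\text{with probability }1-o(1).
\end{equation}

\begin{lemma}\label{lem:structure}
A network of norm at most $B$, of any size, belongs to $B\cU$. If \eqref{eq:target} holds and $\cost(\br)<B$, then a network of size \eqref{eq:size} and norm at most $Q+B$ fits the labels $f^*(\bx_i)+r_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:norm} and induction on $l$, the $k$-th channel of $\bz_l$ lies in $(\bm\nu_l)_k\,\cU$. This proves the first claim.

For the second, make the network in \eqref{eq:target} read-only by storing $\tilde\bx$ and $\bz_l-V\tilde\bx$ separately. This uses $d+1+D_0$ channels and changes neither the function nor the norm. By Carath\'eodory's theorem, $\br/B$ is a convex combination of the value vectors of $n+1$ blocks. Run these networks one after another on disjoint additional channels, and add their outputs. The factors $1/L$ are absorbed in the matrices $U_l$, and unused weights are set to zero. The resulting norm is at most the sum of the norms.
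\end{proof}

The next lemma holds for arbitrary inputs. Put
\[
\eta=(\ln d)^{-1/2},\qquad \cE_B=\{f-f^*:f\in B\cU\}\cup\{0\}.
\]

\begin{lemma}\label{lem:offset}
Fix $\bx_1,\dots,\bx_N\in[-1,1]^d$ and let $s=\max_k\|X_k\|$. Then $\EE\sup_{f\in\cU}\sum_{i\le N}\xi_if(\bx_i)\lesssim\sqrt{N\ln d}$, and
\[
\EE\sup_{e\in\cE_B}\sum_{i=1}^N\big(\xi_ie(\bx_i)-\eta e(\bx_i)^2\big)
\le B\sqrt{2\ln d}\,\big(\Gamma s+o(1)\sqrt N\big)+2\eta n+\sqrt N\|f^*\|_\infty,
\]
where the $o(1)$ depends only on $d$.
\end{lemma}

\begin{proof}
For a class $\mathcal A$, write $h_{\mathcal A}(\bl)=\sup_{f\in\mathcal A}\sum_i\lambda_if(\bx_i)$ and $\bar h_{\mathcal A}=\EE h_{\mathcal A}(\bxi)$. Every class below is bounded by a constant, so every $h_{\mathcal A}$ is $C\sqrt N$-Lipschitz. With $M=s\sqrt{2\ln(2d)}$, we have $\bar h_{\cU_0}\le M+\sqrt N$. By Theorem \ref{thm:facts}(i) and (ii),
\[
\bar h_{\cU_{j+1}}\le\max\{\bar h_{\cU_0},\bar h_{\cU_j}/3\}+C\sqrt N.
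\]
Induction gives $\bar h_\cU\le M+C\sqrt N$, which is the first claim. In the same way, the symmetric convex hull $\cN$ of $\frac13\sigma(\cU)$ satisfies $\bar h_\cN\le M/3+C\sqrt N$.

Every $f\in\cU$ has the form $af_0+(1-a)f_1$, with $a\in[0,1]$, $f_0\in\cU_0$ and $f_1\in\cN$. Thus
\[
\tfrac13\sigma(f)=\tfrac16af_0+\tfrac16\big((1-a)f_1+|af_0+(1-a)f_1|\big).
\]
Let $\cV$ consist of all functions in the last parentheses and their negatives. Then
\begin{equation}\label{eq:hU}
h_\cU\le\max\{h_{\cU_0},(h_{\cU_0}+h_\cV)/6\}.
\end{equation}
Split $[0,1]$ into $K=\lceil\sqrt{\ln d}\rceil$ equal intervals $[a_-,a_+]$. On each of them, $af_0\in a_+\cU_0$ and $(1-a)f_1\in(1-a_-)\cN$. By contraction, the part of $\cV$ given by one interval and one sign has expected supremum at most
\[
a_+\bar h_{\cU_0}+2(1-a_-)\bar h_\cN\le(1+1/K)M+C\sqrt N.
\]
Hence $\bar h_\cV\le M+C\sqrt{N\ln\ln d}$.

We now use the offset to reduce the linear term in \eqref{eq:hU}. Let $t^2=2\ln(3+d\ln d/n)$, so that $t\le(\vartheta+o(1))\sqrt{2\ln d}$. Let
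\[
\cK=\Big\{\bl\in\RR^N:\ |\bl\cdot X_k|\le t\|X_k\|\text{ for all }k,\ \ \Big|\sum_i\lambda_i\Big|\le\sqrt N\Big\}.
\]
By Theorem \ref{thm:facts}(iii), $\ln(1/\gamma(\cK))\le2de^{-t^2/2}+1\le3\eta^2n$. Couple $\bxi$ with $\bl\sim\gamma(\cdot\,|\,\cK)$ as in (iv), so that $\EE\|\bxi-\bl\|^2\le6\eta^2n$. For every $e\in\cE_B$,
\[
\sum_i\big(\xi_ie(\bx_i)-\eta e(\bx_i)^2\big)\le\frac{\|\bxi-\bl\|^2}{4\eta}+Bh_\cU(\bl)+\Big|\sum_i\lambda_if^*(\bx_i)\Big|.
\]
By (iii) again, any seminorm of $\bl$ is stochastically dominated by the same seminorm of $\bxi$. So the last term has mean at most $\sqrt N\|f^*\|_\infty$. Also $h_{\cU_0}(\bl)\le ts+\sqrt N$ on $\cK$. Applying the domination to $h_\cV$ in \eqref{eq:hU}, and then using (i), we get
\[
\EE h_\cU(\bl)\le\max\{ts,(ts+M)/6\}+C\sqrt{N\ln\ln d}.
\]
Since $s\le\sqrt N$, the lemma follows.
\end{proof}

Symmetrization loses a factor of $2$, which would destroy the argument. The following inequality has no such loss. It says that if the summands are capped, the mean of the removed part can be added back for free.

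\begin{lemma}\label{lem:poisson}
Let $z_1,z_2,\dots$ be i.i.d., and let $N$ be an independent Poisson variable with mean $T$. Let $\mathcal F$ be a countable class with an integrable envelope, and let $b$ be integrable. With $\Omega(F)=\EE(F(z)-b(z))_+$,
\[
\EE\sup_{F\in\mathcal F}\Big[\sum_{i\le N}\min\{F(z_i),b(z_i)\}+T\,\Omega(F)\Big]\le\EE\sup_{F\in\mathcal F}\sum_{i\le N}F(z_i).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $\mathcal F$ is finite. Give the points independent uniform arrival times $t_i\in[0,T]$, and set
\[
u(t)=\EE\max_F\Big[\sum_{t_i\le t}\min\{F,b\}(z_i)+t\,\Omega(F)+\sum_{t_i>t}F(z_i)\Big].
\]
We must show that $u(T)\le u(0)$. It suffices to prove $u(t+h)-u(t)\le O(h^2)$ uniformly in $t$.

Let $H(F)$ be the bracket at time $t+h$ with the points arriving in $(t,t+h]$ omitted. Let $F_0$ maximize $H$. It is independent of the omitted points. For every $z$,
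\begin{equation}\label{eq:onepoint}
\max_F\big[H(F)+\min\{F,b\}(z)\big]+(F_0-b)_+(z)\le\max_F\big[H(F)+F(z)\big].
\end{equation}
This is clear if $F_0(z)\le b(z)$. Otherwise the left side is at most $H(F_0)+b(z)+F_0(z)-b(z)$.

We compare the difference between the maxima at times $t+h$ and $t$ with
\[
\Delta=h\,\Omega(F_0)-\sum_{t<t_i\le t+h}(F_0-b)_+(z_i),
\]
which has mean zero. If no point arrives in $(t,t+h]$, the difference is at most $\Delta$. If one point arrives, which has probability at most $h$, the difference is at most $\Delta+O(h)$ by \eqref{eq:onepoint}. Two or more arrivals contribute $O(h^2)$ to both expectations. This proves the claim.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:main}}
Dividing by $\tau$, we may assume that $\tau=1$ and $\|f^*\|_\infty=O(1)$. If $f$ interpolates the data, then $e=f-f^*$ satisfies $e(\bx_i)=\xi_i$. By \eqref{eq:cost} and Lemma \ref{lem:structure}, there is a deterministic $B=(1+o(1))B_n$ with the following property. With probability $1-o(1)$, interpolation is possible and all the networks in the theorem lie in $B\cU$.

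For the lower bound on the norm, fix $\epsilon>0$ and condition on the inputs. By Hoeffding's inequality we may assume $s^2\le(v+o(1))n$. Consider the supremum in Lemma \ref{lem:offset} with $N=n$, taken over those $e\in\cE_{(1-\epsilon)B_n}$ that satisfy $\sum_ie(\bx_i)^2\le4n$. It is $2\sqrt n$-Lipschitz in $\bxi$, and its mean is at most $(1-\epsilon+o(1))n$. With probability $1-o(1)$ we have $\|\bxi\|^2=(1+o(1))n$, and then an interpolant in $(1-\epsilon)B_n\cU$ would make this supremum at least $(1-o(1))n$. By concentration, this has probability $o(1)$.

For the risk, apply Lemma \ref{lem:poisson} with $z=(\bx,\xi)$, $T=n-n^{2/3}$ and
\[
F(z)=\xi e(\bx)-\eta e(\bx)^2\quad(e\in\cE_B),\qquad b(z)=(1-\eta)\xi^2.
\]
We take $z_1,\dots,z_n$ to be the training sample. The class $\cE_B$ is separable in the uniform norm, so a countable subclass gives the same suprema. Given $N$, Hoeffding's inequality yields $\EE s^2\le vN+C\sqrt{N\ln d}$. By Lemma \ref{lem:offset} and \eqref{eq:Bn}, the supremum $Y$ on the left side of Lemma \ref{lem:poisson} therefore satisfies
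\[
\EE Y\le(1+o(1))n.
\]
Taking $e=0$ shows that $Y\ge0$. With probability $1-o(1)$ we have $N\le n$, $\sum_{i\le N}b(z_i)\ge(1-o(1))n$, and the set $\mathcal I=\{e\in\cE_B:e(\bx_i)=\xi_i,\ i\le n\}$ is nonempty. For $e\in\mathcal I$ we have $F(z_i)=b(z_i)$. So on this event
\[
Y\ge(1-o(1))n+T\sup_{e\in\mathcal I}\EE_{\bx}\omega(e(\bx)),\qquad
\omega(u):=\EE_\xi\big((u-\xi)(\xi-\eta u-\eta\xi)\big)_+.
\]
Comparing with the bound on $\EE Y$ shows that $\sup_{\mathcal I}\EE_{\bx}\omega(e(\bx))\to0$ in probability.

The function $\omega$ is even. Let $0<u\le1/(16\eta)$ and $\bar u=\min(u,1)$. For large $d$ and $\xi\in[\bar u/4,\bar u/2]$, the two factors in $\omega$ are at least $\bar u/2$ and $\bar u/8$. Thus $\omega(u)\gtrsim\bar u^3$. By Markov's inequality,
\[
\EE_{\bx}\min\{|e|,1\}^3\lesssim\EE_{\bx}\omega(e)+\eta\,\EE_{\bx}|e|.
\]
Finally, symmetrization, contraction and the first claim of Lemma \ref{lem:offset} give
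\[
\EE\sup_{e\in\cE_B}\Big(\EE_{\bx}|e|-\frac1n\sum_{i\le n}|e(\bx_i)|\Big)\lesssim B\sqrt{\ln d/n}+1\lesssim1.
\]
Hence $\sup_{\mathcal I}\EE_{\bx}|e|$ is bounded in probability. Since $\eta\to0$, the theorem follows from H\"older's inequality. \qed

\section{The hypercube model}

\begin{theorem}\label{thm:cube}
In the hypercube model, \eqref{eq:cost} holds.
\end{theorem}

We start with a crude bound, in the spirit of \cite[Lemma 3.4]{EMW}. It is valid for any inputs.

\begin{lemma}\label{lem:crude}
Let $g$ be a random function such that $g/G$ is always a block. Suppose that the matrix $\Sigma=(\EE g(\bx_i)g(\bx_j))_{i,j}$ has eigenvalues at least $1/4$. Then $\cost(\br)\le2G\|\br\|$ for all $\br$.
\end{lemma}

\begin{proof}
With $\bm g=(g(\bx_i))_i$, we have $\br=\EE[(\bm g\cdot\Sigma^{-1}\br)\bm g]$ and $\EE|\bm g\cdot\Sigma^{-1}\br|\le(\br^T\Sigma^{-1}\br)^{1/2}\le2\|\br\|$.
\end{proof}

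Split $J=J_1\cup J_2$ with $|J_1|=\lceil3\log_2n\rceil$. With probability at least $1-1/n$, the vectors $\bx_{i,J_1}$ are distinct. We condition on them from now on.

Let $q$ be a prime and $p\in\{1/q,2/q,\dots,1\}$. Draw $u_0$ and $(u_k)_{k\in J_1}$ independently and uniformly from $\{0,\dots,q-1\}$. Define the \emph{gate} $g(\bx)$ to be $1$ if the residue of
\[
u_0+\sum_{k\in J_1}u_k(1+x_k)/2\pmod q
\]
is less than $pq$, and $-1$ otherwise. This is the usual affine hash family, so the values $g(\bx_i)$ are pairwise independent with mean $\mu=2p-1$. Write $\chi_g=(1+g)/2$, and let $\EE_g$ denote the average over gates.

Linear interpolation between the integers realizes $g$ in one channel, with $O(q\ln n)$ neurons and norm at most $G=O(q^2\ln^2n)$. Lemma \ref{lem:crude} with $q=2$ and $p=1/2$ gives, by duality,
\begin{equation}\label{eq:crude}
\|\bl\|\lesssim\ln^2n\;\cost^*(\bl).
\end{equation}

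Fix a small $\epsilon>0$. It suffices to prove \eqref{eq:cost} with $O(\sqrt\epsilon)$ in place of $o(1)$ in the bound. We choose the gates and a threshold $t$ according to three cases.
\begin{itemize}
\item[(a)] If $\vartheta\ge1/5$, take $g\equiv1$, $p=1$ and $t^2=2(\vartheta^2-\epsilon)\ln d$.
\item[(b)] If $\vartheta\le2\sqrt\epsilon$, take $q=2$, $p=1/2$ and $t^2=2(1-\epsilon)\ln d$.
\item[(c)] Otherwise, fix a prime $q>2/\epsilon$. Take the largest admissible $\mu\ge0$ with $\mu^2\le\vartheta^2-3\epsilon$, and $t^2=2(1-\epsilon)\ln d$.
\end{itemize}
In cases (b) and (c) we have $\mu\ge\vartheta-2\sqrt\epsilon$ and $n\ge d^{24/25}$. Set
\[
\Lambda=\ln^3n\sqrt{\ln d},\qquad a=\Lambda\sqrt{\ln n/n},\qquad K_0=\lfloor d^{\epsilon/2}\rfloor,\qquad\delta=d^{-\epsilon/8}.
\]
By \eqref{eq:range}, $\Lambda=d^{o(1)}$ and $a\Lambda t\to0$.

For a unit vector $\bl\in\RR^n$, let $I=\{i:|\lambda_i|>a\}$. Let $\bl'$ be $\bl$ with the entries in $I$ set to zero. Define
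\[
T(\bl)=\sup\ \EE_g\sum_i\lambda_i\chi_g(\bx_i)\,\bw_g\cdot\bx_i,
\]
where the supremum is over families of vectors $\bw_g$ supported in $J_2$ such that
\begin{equation}\label{eq:feasible}
\|\bw_g\|_1\le1,\quad\|\bw_g\|_\infty\le\frac1{K_0},\quad\max_{i\in I}|\bw_g\cdot\bx_i|\le\delta,\quad\|\EE_g\bw_g\|^2\le\frac1{nK_0}.
\end{equation}
We call the entries $x_{ik}$ with $i\notin I$ and $k\in J_2$ \emph{free}. The constraints \eqref{eq:feasible} do not involve them.

\begin{lemma}\label{lem:realize}
With probability $1-o(1)$, the following holds for all unit vectors $\bl$. In case (a), $\cost^*(\bl)\ge T(\bl)$. In cases (b) and (c), $(3+o(1))\cost^*(\bl)\ge T(\bl)-1/\Lambda$.
\end{lemma}

\begin{proof}
In case (a), $\bw_g\cdot\bx$ is itself a block. In the other cases, consider
\[
\sigma(\delta g(\bx)+\bw_g\cdot\bx)-\sigma(\delta g(\bx)).
\]
This is a block multiplied by $3+6\delta G=3+o(1)$. At $\bx_i$ it differs from $\chi_g(\bx_i)\bw_g\cdot\bx_i$ by at most $(|\bw_g\cdot\bx_i|-\delta)_+$, which vanishes for $i\in I$. It remains to show that $a\sum_i(|\bw\cdot\bx_i|-\delta)_+\le1/\Lambda$ for all $\bw$ satisfying the first two constraints in \eqref{eq:feasible}.

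By convexity, it is enough to consider the at most $(2d)^{K_0}$ vectors with $K_0$ nonzero entries $\pm1/K_0$. Let $j=\lceil8\delta^{-2}\ln(2d)\rceil$. The probability that one of these vectors has $|\bw\cdot\bx_i|>\delta$ for $j$ indices $i$ is at most
\[
(2d)^{K_0}\big(2ne^{-K_0\delta^2/2}\big)^j\le(2d)^{-K_0}.
\]
Outside this event the sum is at most $j$, and $aj\Lambda\le d^{\epsilon/4+o(1)}/\sqrt n\to0$.
\end{proof}

\begin{lemma}\label{lem:mean}
For large $d$, the following holds for every unit vector $\bl$ with $\|\bl'\|\ge1/\Lambda$. Whatever the values of the other entries, the expectation over the free entries satisfies $\EE T(\bl)\ge(1-2\epsilon)\,p\,t\,\|\bl'\|$.
\end{lemma}

\begin{proof}
Let $\hat\bl=\bl'/\|\bl'\|$, so that $t\|\hat\bl\|_\infty\le a\Lambda t\to0$. For $k\in J_2$, put
\[
S_{gk}=\sum_i\hat\lambda_ig(\bx_i)x_{ik},\qquad S_k^0=\sum_i\hat\lambda_ix_{ik},\qquad K=|J_2|\,\PP(|S_{gk}|\ge t).
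\]
The number $K$ does not depend on $g$. By Theorem \ref{thm:facts}(vi), it equals $nd^{\epsilon+o(1)}$ in case (a) and $d^{\epsilon+o(1)}$ otherwise. We start from
\[
w^0_{gk}=\frac{\sgn(S_{gk})\,\mathbf 1\{|S_{gk}|\ge t\}}{(1+\epsilon)K}.
\]
For fixed $g$, the products $g(\bx_i)x_{ik}$ of the free entries are independent fair signs. So for $i\notin I$, the number $\beta_i=\EE[g(\bx_i)\bw_g^0\cdot\bx_i]$ does not depend on $g$. Since $\chi_g=\chi_gg$,
\begin{equation}\label{eq:value}
\EE\,\EE_g\sum_i\hat\lambda_i\chi_g(\bx_i)\bw^0_g\cdot\bx_i=p\sum_{i\notin I}\hat\lambda_i\beta_i=p\,\EE\sum_kw^0_{gk}S_{gk}\ge\frac{pt}{1+\epsilon}.
\end{equation}

We now enforce \eqref{eq:feasible} in three steps, and call the resulting family $(\bw_g)$.
\begin{enumerate}
\item In case (c) only, delete the entries for which $\sgn(S_{gk})S^0_k>(\mu+\epsilon)t$.
\item Set to zero each vector that violates the first or the third constraint.
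\item Set the whole family to zero if it violates the fourth constraint.
\end{enumerate}
The second constraint holds automatically. We claim that $\|\bw_g-\bw_g^0\|_1\to0$ in probability, jointly over $g$ and the free entries.

\emph{Step 1.} Call $g$ typical if $|\sum_i\hat\lambda_i^2g(\bx_i)-\mu|\le1/\ln d$. Call a pair of independent gates $(g,g')$ typical if both are typical and $|\sum_i\hat\lambda_i^2g(\bx_i)g'(\bx_i)-\mu^2|\le1/\ln d$. By pairwise independence and Chebyshev's inequality, a pair is atypical with probability at most $3\|\hat\bl\|_\infty^2\ln^2d\le d^{o(1)}/n$.

If a nonzero entry $k$ is deleted, then $|(1-\epsilon\mu)S_{gk}+\epsilon S_k^0|\ge(1+\epsilon^2)t$. For typical $g$, this sum of signs has variance at most $1+\epsilon^2+o(1)$. The deletion therefore has probability at most $2e^{-(1+\epsilon^2-o(1))t^2/2}=o(K/|J_2|)$. So the expected deleted mass is $o(1)$.

\emph{Step 2.} The number of nonzero entries of $\bw^0_g$ is binomial with mean $K\to\infty$. So the first constraint fails with probability $o(1)$. Negating the free entries of column $k$ negates the $k$-th weight and leaves the others unchanged. Thus, given their magnitudes, the weights have independent fair signs. When the first constraint holds, the third fails with probability at most $2ne^{-K_0\delta^2/2}=o(1)$.

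\emph{Step 3.} In case (a), the fourth constraint holds because $\|\bw_g\|^2\le1/K$. In case (b), $g$ and $-g$ are equally likely and $\bw_{-g}=-\bw_g$, so $\EE_g\bw_g=0$.

In case (c), suppose that entry $k$ survives Step 1 for both gates of a typical pair. Depending on whether the two signs agree, we have
\[
|S_{gk}+S_{g'k}-\mu S_k^0|\ge(2-\mu^2-\epsilon)t\qquad\text{or}\qquad|S_{gk}-S_{g'k}|\ge2t.
\]
The first sum has variance $2-\mu^2+o(1)$, and the second has variance at most $2+o(1)$. So this event has probability at most $d^{-2+\mu^2+4\epsilon+o(1)}$. For any pair, $\EE\sum_k|w^0_{gk}w^0_{g'k}|\le1/K$. Hence, before Step 3,
\[
\EE\|\EE_g\bw_g\|^2\le\frac d{K^2}\,d^{-2+\mu^2+4\epsilon+o(1)}+\frac{d^{o(1)}}{nK}\le\frac{d^{-\epsilon+o(1)}}n.
\]
Here we used $\mu^2\le\vartheta^2-3\epsilon$ and $n=d^{1-\vartheta^2}$. By Markov's inequality, the fourth constraint fails with probability $o(1)$. This proves the claim.

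Since $\|\bw_g^0\|_1$ has bounded moments, $\|\bw_g-\bw_g^0\|_1\to0$ also in $L^2$. Moreover, $\max_k|\sum_i\hat\lambda_i\chi_g(\bx_i)x_{ik}|$ is $O(\sqrt{\ln d})$ in $L^2$. Replacing $\bw^0_g$ by $\bw_g$ therefore changes \eqref{eq:value} by $o(\sqrt{\ln d})$. Finally, negating all free entries negates every $\bw_g$. So the terms with $i\in I$ in the definition of $T$ have mean zero for this family. All these estimates are uniform in $\bl$.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:cube}}
As a function of the free entries, $T(\bl)$ is a supremum of affine functions. In each of them, the coefficient vector of row $i\notin I$ is
\[
\lambda_i\,p\,\EE_g\bw_g+\lambda_i\,\EE_g[(\chi_g(\bx_i)-p)\bw_g].
\]
The variables $\chi_g(\bx_i)-p$ are orthogonal and bounded by $1$. Bessel's inequality gives
\[
\sum_i\|\EE_g[(\chi_g(\bx_i)-p)\bw_g]\|^2\le\EE_g\|\bw_g\|^2\le1/K_0.
\]
Thus $T(\bl)$ is convex, with Lipschitz constant at most $(nK_0)^{-1/2}+aK_0^{-1/2}\le2aK_0^{-1/2}$. By Theorem \ref{thm:facts}(v), it falls more than $1/\Lambda$ below its conditional mean with probability at most
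\[
C\exp\big(-cK_0/(a\Lambda)^2\big)=\exp\big(-nd^{\epsilon/2-o(1)}\big).
\]
This allows a union bound over an $n^{-2}$-net of the unit sphere with at most $(3n^2)^n$ points. By Lemmas \ref{lem:realize} and \ref{lem:mean}, with probability $1-o(1)$ every point of the net satisfies
\[
\cost^*(\bl)\ge(\Gamma-C\sqrt\epsilon)\sqrt{2\ln d}\,\big(\|\bl'\|-1/\Lambda\big).
\]
The inequality is trivial when $\|\bl'\|<1/\Lambda$.

With probability $1-o(1)$ we also have $\|\bxi\|\le(1+o(1))\sqrt n$ and $\|\bxi\|_\infty\le2\sqrt{\ln n}$. Since $\|\bl-\bl'\|_1\le1/a$, every point of the net satisfies
\[
\bl\cdot\bxi\le\|\bl'\|\|\bxi\|+2\sqrt n/\Lambda\le(1+C\sqrt\epsilon)B_n\cost^*(\bl)+C\sqrt n/\Lambda.
\]
The norm $\cost^*$ is $\sqrt n$-Lipschitz, so this extends to all unit vectors with an additional error $O(1/n)$. By \eqref{eq:crude} and the choice of $\Lambda$, both error terms are $o(B_n)\cost^*(\bl)$. Duality gives $\cost(\bxi)\le(1+C\sqrt\epsilon+o(1))B_n$. \qed

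\section{The weakly correlated model}

\begin{theorem}\label{thm:weak}
In the weakly correlated model, \eqref{eq:cost} holds.
\end{theorem}

Here we use the randomness of the noise in place of that of the inputs. The construction uses only the coordinates in $J$, so we drop the subscript $J$. Let $\Sigma_{kk'}=X_k\cdot X_{k'}/(\|X_k\|\|X_{k'}\|)$. With probability $1-o(1)$,
\begin{equation}\label{eq:design}
\|X_k\|^2=(v+o(1))n\ \text{ uniformly in }k,\qquad\sum_{k,k'}\Sigma_{kk'}^2\le d^{1+o(1)}.
\end{equation}
The first statement is Hoeffding's inequality. The second follows from Markov's inequality and $n\ge d$, because $\sum_{k,k'}(X_k\cdot X_{k'})^2=\sum_{i,j}(\bx_i\cdot\bx_j)^2$ has mean at most $n^2d^{1+o(1)}+nd^2$. We fix inputs that satisfy \eqref{eq:design} and the third assumption of the model.

\begin{lemma}\label{lem:gates}
There is a random function $g$ with the following properties. It is computed in two additional channels by $n\ln^{O(1)}n$ neurons, with norm at most $G=\ln^{O(1)}n$. Its values $g(\bx_i)$ lie in $[-1,1]$. The joint law of any $14$ of them is within $e^{-c\ln^2n}$, in total variation, of that of independent uniform variables on $[-1,1]$.
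\end{lemma}

\begin{proof}
Any two inputs differ by at least $c_1=\sqrt{c_0/2}$ in a fraction at least $c_0/8$ of the coordinates. By random sampling, there is a set of $O(\ln n)$ coordinates that contains such a coordinate for every pair. Let $\Pi$ be $\ln n$ times a polynomial of degree $13$ in these coordinates, with independent standard Gaussian coefficients.

Given $\bx_i$ and $13$ other inputs, some product of $13$ affine factors equals $1$ at $\bx_i$, vanishes at the others, and has a coefficient vector of norm at most $(2/c_1)^{13}$. So the vector of monomials at $\bx_i$ has distance at least $(c_1/2)^{13}$ from the span of the other $13$ such vectors. Given the other $13$ values, $\Pi(\bx_i)$ is therefore Gaussian with standard deviation at least $c\ln n$. By Poisson summation, its fractional part has density $1+O(e^{-c\ln^2n})$.

Condition on all Gaussian coefficients being at most $\ln n$ in absolute value. This changes the law by at most $e^{-c\ln^2n}$. Let $g$ be the $1$-periodic triangle wave with range $[-1,1]$, evaluated at $\Pi$. This gives the stated law.

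By polarization, each monomial is a bounded combination of functions $(\pm x_{k_1}\pm\dots\pm x_{k_j})^j$ with $j\le13$. On the data, each of these agrees with a piecewise linear ridge function with $O(n)$ neurons and norm $O(1)$. We accumulate $\Pi$ in this way in one channel, with norm $\ln^{O(1)}n$. On the range of $\Pi$, the triangle wave takes $\ln^{O(1)}n$ further neurons in a second channel.
\end{proof}

Fix a small $\epsilon>0$ and let $t^2=2(1-\epsilon)\ln d$. The next lemma selects the large coordinates of a Gaussian vector in a smooth way.

\begin{lemma}\label{lem:select}
There is a smooth odd map $\bw:\RR^J\to\RR^J$ with $\|\bw(\bz)\|_1\le1$ such that the functions $u_i(\bz)=\bw(\bz)\cdot\bx_i$ satisfy $\|\nabla^ju_i\|_1\lesssim\ln^jd$ for $j\le3$. Moreover, let $Z\sim N(0,\Sigma)$. For each $i$, with probability at least $1-d^{-\epsilon/3}$,
\begin{equation}\label{eq:select}
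|u_i(Z)|\le2d^{-\epsilon/4},\qquad H_i(Z):=\sum_k\frac{x_{ik}}{\|X_k\|}\partial_ku_i(Z)\ge(1-o(1))\,t\sqrt{v/n},
\end{equation}
where the $o(1)$ is uniform in $i$.
\end{lemma}

\begin{proof}
Let $\ell(z)=(1+d^{\,t-z})^{-1}$ and $\psi_\pm(z)=\ell(z)\pm\ell(-z)$. Define
\[
w_k(\bz)=\psi_-(z_k)\Big/\sum_{k'}\psi_+(z_{k'}).
\]
The derivative bounds follow from the quotient rule, since $|\psi_\pm^{(j)}|\lesssim\psi_+\ln^jd$.

We have $\ell\ge1/2$ on $[t,\infty)$ and $\ell\le d^{-2}$ on $(-\infty,t-2]$. Hence $\EE\psi_+(Z_k)=d^{-1+\epsilon+o(1)}$, and $K:=|J|\,\EE\psi_+(Z_k)=d^{\epsilon+o(1)}$. Gaussian integration by parts and the same bounds give
\begin{equation}\label{eq:ibp}
\EE\psi_-'(Z_k)=2\,\EE[Z_k\ell(Z_k)]\ge(1-o(1))\,t\,\EE\psi_+(Z_k).
\end{equation}

Let $\psi$ be one of $\psi_+,\psi_-,\psi_-'$, and let $r=1/\ln d$. Every covariance of $\psi(Z_k)$ and $\psi(Z_{k'})$ is at most $d^{-1+\epsilon+o(1)}$ in absolute value. If $|\Sigma_{kk'}|\le r$, Theorem \ref{thm:facts}(vii) gives the better bound
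\[
\Big|\sum_{j\ge1}\hat\psi_j^2\Sigma_{kk'}^j\Big|\le\frac{|\Sigma_{kk'}|}r\|\psi\|_{L^{1+r}}^2\le|\Sigma_{kk'}|\,d^{-2+2\epsilon+o(1)}.
\]
By \eqref{eq:design}, at most $d^{1+o(1)}$ pairs have $|\Sigma_{kk'}|>r$, and $\|\Sigma\|_1\le d^{3/2+o(1)}$. So for bounded coefficients $b_k$, the sum $\sum_kb_k\psi(Z_k)$ has variance at most $K^2d^{-\epsilon+o(1)}$.

By Chebyshev's inequality, with the stated probability the three sums
\[
A_0=\sum_k\psi_+(Z_k),\qquad A_1=\sum_kx_{ik}\psi_-(Z_k),\qquad A_2=\sum_k\frac{\sqrt n\,x_{ik}^2}{\|X_k\|}\psi_-'(Z_k)
\]
are within $Kd^{-\epsilon/4}$ of their means. The first two means are $K$ and $0$. The third is at least $(1-o(1))Kt\sqrt v$, by \eqref{eq:ibp} and $\|\bx_i\|^2\ge(v-o(1))|J|$. Now \eqref{eq:select} follows from $u_i=A_1/A_0$ and $\sqrt nH_i=A_2/A_0+O(|u_i|\ln d)$.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:weak}}
Lemmas \ref{lem:crude} and \ref{lem:gates} give $\cost(\br)\le2G\|\br\|$ for all $\br$. Let $\delta=1/(G\ln d)=d^{-o(1)}$. Let $\beta$ be $\delta^2$ times a random variable with a fixed smooth density supported in $[-1,1]$. Define
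\[
\phi(y,u)=\tfrac1{12}\EE_\beta\big[\sigma(\beta+\delta y+u)-\sigma(\beta+\delta y-u)-\sigma(\beta-\delta y+u)+\sigma(\beta-\delta y-u)\big].
\]
This function is odd in $u$, and its first three $u$-derivatives are bounded by $d^{o(1)}$. Moreover $\sgn(y)\partial_u\phi\in[0,1/6]$, with the value $1/6$ when $|y|\ge2\delta$ and $|u|\le\delta^2$.

For a gate $g$, let $M_g$ be the $|J|\times n$ matrix with entries $(M_g)_{kj}=\sgn(g(\bx_j))\,x_{jk}/\|X_k\|$. For almost every $g$, the vector $M_g\bxi$ has law $N(0,\Sigma)$. Define $\bm F(\bxi)\in\RR^n$ by
\[
F_i(\bxi)=\EE_g\Phi_{gi}(M_g\bxi),\qquad\Phi_{gi}(\bz)=\phi\big(g(\bx_i),u_i(\bz)\big).
\]
Each of the four neurons $\sigma(\beta\pm\delta g(\bx)\pm\bw\cdot\bx)$ has norm at most $3(1+\delta G+\delta^2)$. Hence $\cost(\bm F(\bxi))\le1+o(1)$ for every $\bxi$. We show that $\bm F$ is close to a diagonal linear map, using its Hermite expansion in $\bxi$. Since $\bm F$ is odd, only odd degrees occur.

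The linear part of $F_i$ is $\sum_jA_{ij}\xi_j$, where
\[
A_{ij}=\EE\,\partial_jF_i=\EE_g\Big[\sgn(g(\bx_j))\sum_k\frac{x_{jk}}{\|X_k\|}\,\EE\,\partial_k\Phi_{gi}(Z)\Big],\qquad Z\sim N(0,\Sigma).
\]
The sum over $k$ is bounded and depends on $g$ only through $g(\bx_i)$. So Lemma \ref{lem:gates} gives $|A_{ij}|\lesssim e^{-c\ln^2n}$ for $j\ne i$. On the diagonal,
\[
A_{ii}=\EE_g\EE\big[\sgn(g(\bx_i))\,\partial_u\phi(g(\bx_i),u_i(Z))\,H_i(Z)\big]\ge(1-o(1))\frac t6\sqrt{\frac vn}=:A_*,
\]
uniformly in $i$. Indeed, on the event \eqref{eq:select} the integrand is nonnegative, and it equals $H_i/6$ unless $|g(\bx_i)|<2\delta$, which has probability $o(1)$. The complement of \eqref{eq:select} is negligible, because $|H_i|\lesssim\ln d/\sqrt n$ everywhere.

The part of $F_i$ of degree at least three has variance at most $\EE\|\nabla^3F_i\|^2$. By the chain rule and the bound $\|\nabla^3\Phi_{gi}\|_1\le d^{o(1)}$,
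\[
\|\nabla^3F_i\|^2=\EE_{g,g'}\big\langle\nabla^3\Phi_{gi},(M_gM_{g'}^T)^{\otimes3}\nabla^3\Phi_{g'i}\big\rangle\le d^{o(1)}\,\EE_{g,g'}\|M_gM_{g'}^T\|_\infty^3,
\]
where $g,g'$ are independent gates. Each entry of $M_gM_{g'}^T$ is a sum of the $n$ signs $\sgn(g(\bx_j)g'(\bx_j))$ with coefficients $O(1/n)$. By Lemma \ref{lem:gates}, its $14$th moment is $O(n^{-7})$. Summing over the at most $d^2$ entries and applying Jensen's inequality, we obtain
\[
\EE_{g,g'}\|M_gM_{g'}^T\|_\infty^3\lesssim d^{3/7}n^{-3/2}.
\]
Since $n\ge d$, it follows that
\[
\EE\sum_i(F_i-A_{ii}\xi_i)^2\le d^{3/7+o(1)}n^{-1/2}\le d^{-1/14+o(1)}.
\]
By the crude bound, this residual has expected cost $o(1)$. Therefore $\EE\cost((A_{ii}\xi_i)_i)\le1+o(1)$. By Theorem \ref{thm:facts}(ii) and $\Gamma=1/6$,
\[
\EE\cost(\bxi)\le\frac{1+o(1)}{A_*}=\frac{1+o(1)}{\sqrt{1-\epsilon}}\,B_n.
\]
The norm $\cost$ is $2G$-Lipschitz and $G=o(B_n)$. So the same bound holds for $\cost(\bxi)$ with probability $1-o(1)$. Since $\epsilon$ is arbitrary, the proof is complete. \qed

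\section{Concluding Remarks}

We have shown that the minimum-norm residual network of \cite{EMW} remains consistent in high dimension when the labels are noisy. On the hypercube this holds at all sample sizes from $\ln^4d$ to $\exp(d^{o(1)})$. The proof has two parts. The complexity bound limits how efficiently any residual network can fit noise, and it forces every network that attains the limit to generalize. Skip connections and hashed gates attain the limit.

Several questions remain. We prove convergence but no rate, and the logarithmic rate of $\ell_1$ interpolation \cite{WDY} suggests that the Monte Carlo rate is lost under noise. We do not treat the untruncated square loss or non-Gaussian noise. The gates need more than one layer of nonlinearities, so the proof does not cover the two-layer estimator of \cite{EMW}. Finally, our results concern the minimizers of \eqref{eq:est}, and they do not say whether a training algorithm finds one.

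\end{document}
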